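# Order Barriers for Kalman Inversion: The Number of Forward Solves Needed to Improve the Posterior Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unscented Kalman inversion (UKI) approximates a posterior mean and covariance with $2d+1$ forward solves per iteration, where $d$ is the number of parameters. We determine what higher accuracy costs any black-box method. We consider square problems with a flat prior and noise level $\sigma$. The normalized forward map has bounded higher derivatives and a Jacobian within $1/2$ of the identity. Solves are exact, and the mode and the Jacobian at the mode are given for free.

When $\sigma^2d$ is below a constant, the best worst-case error of deterministic methods with $n$ solves is a staircase. It has order $(\sigma^2d)^k$ for the mean when $d^k\ll n\ll d^{k+1}$, and for the rescaled covariance when $d^{k+1}\ll n\ll d^{k+2}$. The UKI, started at the linearized posterior, lies on the first step.

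As $\sigma\to0$ with $d$ fixed, these barriers also bind randomized methods. The first barrier is exactly $\binom{d+1}{2}$ solves for the mean and $\binom{d+1}{2}+\binom{d+2}{3}$ for the covariance. Two rounds of solves attain the optimal power of $d$ at every order, while from the third correction onward one round cannot. The pull-back distribution, through which the UKI was justified, is cheaper than the posterior by exactly one power of $d$ at every order.

## 1. Introduction

Consider recovering $\theta\in\mathbb R^d$ from the observation
$$y=\mathcal G(\theta)+\eta,\qquad \eta\sim\mathcal N(0,\Sigma_\eta).$$
Under a flat prior, the posterior density is proportional to $e^{-\Phi}$, where $\Phi=\frac12|\Sigma_\eta^{-1/2}(y-\mathcal G(\theta))|^2$. When $\mathcal G$ is an expensive black box, the cost of a method is the number of evaluations of $\mathcal G$, which we call solves.

Huang and Huang [1] proposed a version of the UKI that approximates the posterior mean and covariance. Their experiments converge in $\mathcal O(10)$ iterations. Their nonlinear theory concerns bijective maps and small noise, and it passes through the *pull-back* variable
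$$\theta^\eta=\mathcal G^{-1}(y-\eta).$$
The moments of $\theta^\eta$ are close to those of the posterior, and extended Kalman inversion (ExKI) is stationary at their linearization.

Could other sigma points, another inflation rule, or a post-processing step give a higher order of accuracy at a similar cost? We show that in the worst case they cannot, and we find the cost of every further order.

### 1.1. Literature Review

Iterated Kalman inversion and its Bayesian versions are developed in [1, 2, 3]. The pull-back is the flat-prior, square case of the randomize-then-optimize proposal, whose density differs from the posterior by a Jacobian determinant [4].

Corrections to Gaussian posterior approximations go back to Laplace's method [5, 6]. Katsevich obtained tight dimension dependence for the Laplace approximation and a skew correction to it [7, 8]. Expansions that remain valid while $\sigma^2d$ is small are developed in [9]. Lemma 2.4 below is a statement of that kind, and we claim no priority for it. These works bound the errors of particular formulas. They do not give the minimal number of solves.

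The closest lower bounds concern cubature against a known weight. A rule of degree $2k+1$ needs order $d^k$ nodes [10, 11], and this order is attained [12]. Such rules give higher-order sigma-point filters [13]. Here the weight itself is unknown and the target depends nonlinearly on $\mathcal G$. The exponents turn out to be different, and adaptivity changes them. Query lower bounds are also known for normalizing constants [14], sampling [15] and Gaussian variational inference [16]. They do not address the order in the noise level.

We borrow several ideas. Squaring a polynomial that vanishes at the nodes is Stroud's argument [10], and our dimension-free version is in the spirit of Vybíral [17]. Conditioning a Gaussian prior on adaptive observations is standard in information-based complexity [18]. Expanding through a Langevin equation is due to Parisi and Wu [19]. Our two-round method is analogous to the $2n+1$ theorem of perturbation theory [20].

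### 1.2. Our Contributions

All results concern the problem class and the exact-solve model of Section 2.

- For $\sigma^2d$ below a constant, we determine the deterministic minimax error on every step of the staircase, with constants independent of $d$ and $\sigma$.
- In the same range, the UKI started at the linearized posterior is optimal up to a constant among deterministic methods. This holds for budgets up to $d/8$ UKI iterations for the mean and $d^2/24$ for the covariance.
- As $\sigma\to0$, the barriers hold for randomized adaptive methods, and we compute the first barriers exactly.
- We determine the cost of one-round methods and the cost of the pull-back moments.

The table gives the order of the number of solves needed for error $o(\sigma^{2k})$, with $k$ fixed.

| Target | Computing the full Taylor polynomial | Best one-round method | Best method |
|---|---|---|---|
| Posterior mean | $d^{2k}$ | $d^{\lceil 3k/2\rceil}$ | $d^{k+1}$ |
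| Rescaled posterior covariance | $d^{2k+1}$ | $d^{\lceil 3k/2\rceil+1}$ | $d^{k+2}$ |
| Pull-back mean | $d^{2k}$ | not studied | $d^{k}$ |
| Rescaled pull-back covariance | $d^{2k+1}$ | not studied | $d^{k+1}$ |

Section 2 describes the model and the algorithms. Section 3 states the theorems, and Section 4 illustrates them. The proofs are in the appendices.

## 2. The Algorithms

### 2.1. The Normalized Problem

Let $\mathcal G:\mathbb R^d\to\mathbb R^d$ be a diffeomorphism, $\Sigma_\eta=\sigma^2\Sigma$, and $\theta_*=\mathcal G^{-1}(y)$. Put
$$G(x)=\Sigma^{-1/2}\Big(\mathcal G\big(\theta_*+D\mathcal G(\theta_*)^{-1}\Sigma^{1/2}x\big)-y\Big),\qquad \phi=\tfrac12|G|^2 .$$
The posterior of $x$ is proportional to $e^{-\phi/\sigma^2}$. The pull-back has the law of $G^{-1}(\sigma Z)$, where $Z\sim\mathcal N(0,I)$. The stationary point of the ExKI is $\mathcal N(0,\sigma^2I)$ [1, Section 3.2].

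**Definition 2.1.** Fix an integer $J\ge6$. The class $\mathcal F$ consists of the smooth maps $G:\mathbb R^d\to\mathbb R^d$ with $G(0)=0$, $DG(0)=I$, and
$$\|DG(x)-I\|\le\tfrac12,\qquad \|D^jG(x)\|\le1\quad(2\le j\le J,\ x\in\mathbb R^d).$$

Vectors carry the Euclidean norm. Matrices and derivatives carry the operator norm. Every $G\in\mathcal F$ is a bijection whose inverse grows linearly and has a Lipschitz Jacobian determinant, as assumed in [1].

The targets are
$$M_1=\text{posterior mean},\qquad M_2=\sigma^{-2}\times\text{posterior covariance}.$$
We write $M_1^\eta$ and $M_2^\eta$ for the same quantities under the pull-back.

Throughout, $r\in\{1,2\}$ and $1\le k\le J/2-2$. Positive constants $c,C$ depend only on $J$ and may change from line to line. A subscript $d$ allows dependence on $d$ as well. We fix a smooth cutoff $\zeta(x)=\zeta_0(|x|^2)\in[0,1]$, equal to $1$ for $|x|\le\frac12$ and to $0$ for $|x|\ge1$. Its derivative bounds do not depend on $d$.

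**Definition 2.2.** A *method with $n$ solves* knows $\sigma$ and $\mathcal F$. It evaluates $G$ exactly at no more than $n$ nodes and returns an estimate $\widehat M$. Nodes and output are measurable functions of the earlier answers and, for a randomized method, of an independent seed. A *round* is a batch of nodes chosen before any of their answers is seen. The *error* is $\sup_{G\in\mathcal F}\mathbb E\|\widehat M-M_r\|$.

The normalization gives the method the mode and the Jacobian there for free, which only strengthens the lower bounds. The upper bounds count the solves made after this information is available.

### 2.2. Unscented Kalman Inversion

Let $(m_t,\Gamma_t)$ be the current mean and covariance. Let $S$ be the Cholesky factor of $2\Gamma_t$, with columns $S_j$, and let $a=\min\{2,\sqrt d\}$. Define matrices $A$ and $B$ through their columns by
$$G(m_t\pm aS_j)-G(m_t)=a(\pm A_j+B_j).$$
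The iteration of [1] can then be written as
$$
\begin{aligned}
m_{t+1}&=m_t-SA^T(AA^T+BB^T+2\sigma^2I)^{-1}G(m_t),\\
\Gamma_{t+1}^{-1}&=\tfrac12\Gamma_t^{-1}+(AS^{-1})^T(BB^T+2\sigma^2I)^{-1}AS^{-1}.
\end{aligned}\tag{2.1}
$$

**Proposition 2.3.** Let $G\in\mathcal F$ and $\sigma^2d\le c$. If $(m_0,\Gamma_0)=(0,\sigma^2I)$, then for every $t\ge0$,
$$|m_t-M_1|+\|\sigma^{-2}\Gamma_t-M_2\|\le C\sigma^2d .$$

*Proof.* See Appendix A. ∎

### 2.3. Higher-Order Corrections

Write the Taylor series of $\phi$ as $\frac12|x|^2+\sum_{w\ge1}V_w(x)$, where $V_w$ is homogeneous of degree $w+2$. We call $w$ its *weight*. Set $M_{1,0}=0$ and $M_{2,0}=I$. For $j\ge1$, set
$$
M_{r,j}=\sum_{s\ge1}\frac{(-1)^s}{s!}\sum_{w_1+\dots+w_s=2j+r-2}\kappa\big(\underbrace{Z,\dots,Z}_{r},V_{w_1}(Z),\dots,V_{w_s}(Z)\big),\tag{2.2}
$$
where $\kappa$ is the joint cumulant. These are the coefficients given by Laplace's method.

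**Lemma 2.4.** For $G\in\mathcal F$ and $\sigma^2d\le c$,
$$\Big\|M_r-\sum_{j=0}^k\sigma^{2j}M_{r,j}\Big\|\le C(\sigma^2d)^{k+1}.$$
This also holds for $k=0$. The same bound holds for $M_r^\eta$, with its own Taylor coefficients $M^\eta_{r,j}$.

*Proof.* See Appendix A. ∎

Gaussian integration by parts gives the first corrections to the two means:
$$
M_{1,1}=-\tfrac12\Delta G(0)-\nabla\operatorname{div}G(0),\qquad M^\eta_{1,1}=-\tfrac12\Delta G(0).\tag{2.3}
$$
Their difference is $-\nabla\log\det DG(0)$.

By Wick's theorem [21], each cumulant in (2.2) is a sum over connected *diagrams*. A vertex of weight $w$ has $w+2$ legs and carries the tensor $D^{w+2}\phi(0)/(w+2)!$. There are also $r$ external vertices, each with one leg, which carry the coordinate vectors of the desired entry. Legs are paired, and paired indices are contracted.

### 2.4. A Two-Round Method

For $g\in\{G,\phi\}$, an order $m\le J-1$, and bounded directions $v_i$, we use
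$$
D^mg(0)[v_1,\dots,v_m]=\epsilon^{-m}\sum_{T\subseteq\{1,\dots,m\}}(-1)^{m-|T|}g\Big(\epsilon\sum_{i\in T}v_i\Big)+\mathcal O_d(\epsilon).\tag{2.4}
$$

- **First round.** Approximate all partial derivatives of $\phi$ at $0$ of order at most $k+r$.
- **Second round.** In each diagram of $M_{r,1},\dots,M_{r,k}$, at most one vertex is still unknown. Delete it and evaluate each remaining connected component. Write each resulting tensor as a sum of product tensors. Measure the unknown vertex by (2.4) only along the factors of these products.
- **Output.** Return $\sum_{j\le k}\sigma^{2j}M_{r,j}$, using the approximate coefficients.

## 3. Theoretical Results

### 3.1. Fixed Noise Level

Let $e_r(n)$ be the infimum of the errors of deterministic methods with $n$ solves. Define $e_r^\eta(n)$ in the same way for the pull-back.

**Theorem 3.1.** Let $\sigma^2d\le c$.

1. If $n\le\frac12\binom{d+k+r-1}{k+r}$, then $e_r(n)\ge c(\sigma^2d)^k$.
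2. If $n\ge Cd^{k+r}$, then $e_r(n)\le C(\sigma^2d)^{k+1}$. The two-round method attains this bound, and it reads only values of $\phi$.

Consequently, $e_r(n)\asymp(\sigma^2d)^k$ for $Cd^{k+r-1}\le n\le cd^{k+r}$. For $k=1$ this holds for all $n\le cd^{1+r}$.

*Proof.* See Appendix B. ∎

**Remark.** Take $k=1$. A budget of $d/8$ UKI iterations contains at most $\frac12\binom{d+1}2$ solves. A budget of $d^2/24$ iterations contains at most $\frac12\binom{d+2}3$. Within these budgets, no deterministic method improves the respective bounds of Proposition 2.3 by more than a constant factor.

**Remark.** Appending zero outputs transfers part 1 to over-determined problems. The proof of part 2 uses only the bounds (A.1) on $\phi$ and the normalization $\nabla^2\phi(0)=I$. It therefore applies to any over-determined misfit that has these properties after its minimum value is subtracted.

**Theorem 3.2.** Let $\sigma^2d\le c$.

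1. If $n\le\frac12\binom{d+k+r-2}{k+r-1}$, then $e^\eta_r(n)\ge c(\sigma^2d)^k$.
2. If $n\ge Cd^{k+r-1}$, then $e^\eta_r(n)\le C(\sigma^2d)^{k+1}$.

*Proof.* See Appendix C. ∎

The two distributions differ only by a Jacobian determinant. That determinant costs one power of $d$ at every order.

**Remark.** By (2.3), the two means generically differ at order $\sigma^2$. The comparison in [1] displays an additional factor $\sqrt{\det\Sigma_\eta}$, but it assumes a fixed lower bound on the normalizing constant. On $\mathcal F$ that constant has order $\sigma^d$, so the additional factor gives no gain as $\sigma\to0$.

### 3.2. The Small-Noise Limit

Now fix $d$. Let $N_r(k,d)$ be the least $n$ for which methods with $n$ solves can have error $o(\sigma^{2k})$ as $\sigma\to0$. The methods may be adaptive and randomized, and they may depend on $\sigma$. Define $N_r^\eta(k,d)$ in the same way for the pull-back.

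**Theorem 3.3.** For every $d\ge1$,
$$
\binom{d+k+r-1}{k+r}\le N_r(k,d)\le Cd^{k+r},\qquad
\binom{d+k+r-2}{k+r-1}\le N^\eta_r(k,d)\le Cd^{k+r-1}.
$$
Moreover,
$$
N_1(1,d)=\binom{d+1}{2},\qquad N_2(1,d)=\binom{d+1}{2}+\binom{d+2}{3},\qquad N_1^\eta(1,d)=d .
$$

*Proof.* See Appendix D. ∎

Thus improving the order of the mean costs exactly as much as interpolating the whole quadratic part of $G$. Improving the order of the covariance costs exactly as much as interpolating its quadratic and cubic parts.

A sigma-point rule built from the linearized posterior is a one-round method. Let $N_r^{\rm one}(k,d)$ be defined as $N_r(k,d)$, but for one-round methods, possibly randomized.

**Theorem 3.4.** Let $d\ge2$ and $\nu=\lceil3k/2\rceil+r-1$. Then
$$\binom{d+\nu-2}{\nu}\le N_r^{\rm one}(k,d)\le Cd^\nu .$$

*Proof.* See Appendix E. ∎

Since $\nu>k+r$ exactly when $k\ge3$, a second round lowers the exponent from the third correction onward. Further rounds do not lower it again.

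## 4. Applications

### 4.1. A Map That the Sigma Points Do Not See

For a small constant $\tau>0$, the map
$$G(x)=x+\tau\zeta(x)\,x_1\,(0,x_2,\dots,x_d)^T$$
belongs to $\mathcal F$ and equals the identity on the coordinate axes. The UKI started at $(0,\sigma^2I)$ queries only these axes and never moves. By (2.3) and Lemma 2.4,
$$M_1=-\tau(d-1)\sigma^2e_1+\mathcal O\big((\sigma^2d)^2\big),\qquad M_1^\eta=\mathcal O\big((\sigma^2d)^2\big).$$
The UKI therefore captures the pull-back mean to this order. It misses the posterior mean by about $\tau\sigma d$ standard deviations, which is large when $d^{-1}\ll\sigma\ll d^{-1/2}$. Theorem 3.1 produces a comparable map for any deterministic method with at most $d(d+1)/4$ solves.

### 4.2. Solve Counts

The two large experiments in [1] have $d=32$ and $d=100$, and they report results after 20 iterations. The table compares that budget with the exact barriers on $\mathcal F$. These are worst-case counts, not statements about the two particular problems.

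| $d$ | 20 UKI iterations | $N_1^\eta(1,d)$ | $N_1(1,d)$ | $N_2(1,d)$ |
|---|---|---|---|---|
| 32 | 1,300 | 32 | 528 | 6,512 |
| 100 | 4,020 | 100 | 5,050 | 176,750 |

## 5. Conclusion

On the class $\mathcal F$, with $\sigma^2d$ small, the UKI started at the linearized posterior has the best worst-case accuracy that a deterministic method of comparable cost can have, up to a constant. The first improvement in order takes about $d^2$ solves for the mean and $d^3$ for the covariance. Each later improvement multiplies the cost by $d$.

Three questions are not settled here. For $k\ge2$ we determine the barriers only up to constant factors. For randomized methods we determine the order in $\sigma$, but not the dimension factor in the error. Finally, our upper bounds use small finite-difference steps, and we have not studied inexact solves.

## Appendix A. Proofs of Lemma 2.4 and Proposition 2.3

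For $G\in\mathcal F$, Definition 2.1 and the Leibniz rule give
$$
\tfrac18|x|^2\le\phi(x)\le\tfrac98|x|^2\quad(x\in\mathbb R^d),\qquad \|D^j\phi(x)\|\le C\quad(|x|\le1,\ j\le J).\tag{A.1}
$$

**Step 1: truncation.** Put
$$U(x)=\zeta(x/\rho)\big(\phi(x)-\tfrac12|x|^2\big),\qquad \tilde\phi=\tfrac12|x|^2+U.$$
The bracket vanishes to third order at $0$, so $\|\nabla^2U\|\le C\rho$. Fix $\rho=\rho(J)\le1$ so that $\|\nabla^2U\|\le\frac12$. Then $\|D^jU\|\le C$ everywhere for $j\le J$. The function $\tilde\phi$ satisfies the first bound in (A.1) and equals $\phi$ on $|x|\le\rho/2$.

In the variable $z=x/\sigma$, both normalized densities are at most $3^d$ times the density of $\mathcal N(0,4I)$. Under either law, the integral of $1+|z|^2$ over $|z|>\rho/(2\sigma)$ is thus at most $C^de^{-c/\sigma^2}$. The two laws agree after conditioning on the complementary ball. For small enough $\sigma^2d$, replacing $\phi$ by $\tilde\phi$ therefore changes $M_r$ by at most $C\sigma^{-C}e^{-c/\sigma^2}\le C\sigma^{2k+2}$.

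**Step 2: dimension-free derivative bounds.** Fix a unit vector $v$. Let $Z_t=\sqrt2\int_0^te^{-(t-s)}dB_s$, where $B_s$ is a Brownian motion. For $(\sigma,h)\in\mathbb R^2$, solve
$$X_t=\sigma Z_t+h(1-e^{-t})v-\int_0^te^{-(t-s)}\nabla U(X_s)\,ds .$$
This is the Langevin diffusion at temperature $\sigma^2$ for the strongly convex potential $\tilde\phi-h\langle v,x\rangle$. Hence $\mathbb EX_t$ converges to the mean $m(\sigma,h)$ of its invariant law. For $\sigma>0$, the truncated problem satisfies
$$M_1=m(\sigma,0),\qquad M_2v=\partial_hm(\sigma,0).$$

The solution is pathwise smooth in $(\sigma,h)$. Let $Y=\partial_\sigma^a\partial_h^bX$ with $1\le a+b\le J-1$. The chain rule gives
$$|Y_t|\le R_t+\tfrac12\int_0^te^{-(t-s)}|Y_s|\,ds .$$
Here $R_t=|Z_t|$ for $(a,b)=(1,0)$, and $R_t=1$ for $(a,b)=(0,1)$. Otherwise $R_t=C\int_0^te^{-(t-s)}P_s\,ds$, where $P_s$ is a finite sum of products of norms of at least two lower derivatives whose orders add up to $(a,b)$.

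Gronwall's inequality gives $|Y_t|\le R_t+\frac12\int_0^te^{-(t-s)/2}R_s\,ds$. Induction and Hölder's inequality then yield, for every $p\ge1$,
$$\sup_{t,\sigma,h}\|\partial_\sigma^a\partial_h^bX_t\|_{L^p}\le C_{J,p}\,d^{a/2}.$$

**Step 3: Taylor's formula.** The function $\mathbb EX_t$ is even in $\sigma$. Expand $\mathbb EX_t$ and $\partial_h\mathbb EX_t$, at $h=0$, to order $2k+1$ in $\sigma$. By Step 2, both remainders are at most $C(\sigma^2d)^{k+1}$.

By Arzelà–Ascoli, the derivatives of total order at most $J-2$ converge as $t\to\infty$. The expansions therefore pass to $m$ and $\partial_hm$. For fixed $d$, Laplace's method gives an asymptotic expansion with the coefficients (2.2) [6, Chapter IX]. Asymptotic expansions are unique, so the coefficients agree. Taking the supremum over $v$ proves the posterior statement.

**Step 4: the pull-back.** The inverse $F=G^{-1}$ satisfies $\|D^jF\|\le C$ for $1\le j\le J$. With $Z'$ an independent copy of $Z$, the Gaussian covariance identity gives
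$$
M_1^\eta=\mathbb EF(\sigma Z),\qquad
M_2^\eta=\int_0^1\mathbb E\Big[DF(\sigma Z)\,DF\big(\sigma(tZ+\sqrt{1-t^2}Z')\big)^T\Big]dt .
$$
Both expressions are even in $\sigma$, and their derivatives of order $2k+2$ have norm at most $Cd^{k+1}$. Taylor's formula finishes the proof of Lemma 2.4. ∎

**Proof of Proposition 2.3.** Since $G(0)=0$, we have $m_t=0$ for all $t$. Put $\Pi_t=\sigma^2\Gamma_t^{-1}$, and suppose that $\|\Pi_t-I\|\le\frac12$. Then $\|S\|\le2\sigma$ and $\|S^{-1}\|\le1/\sigma$.

Taylor's formula gives $|A_j-S_j|\le C\sigma^3$ and $|B_j|\le C\sigma^2$. Hence $\|AS^{-1}-I\|\le C\sigma^2\sqrt d$ and $\|BB^T\|\le C\sigma^4d$. By (2.1),
$$\|\Pi_{t+1}-I\|\le\tfrac12\|\Pi_t-I\|+C\sigma^2d .$$
Induction gives $\|\Pi_t-I\|\le2C\sigma^2d\le\frac12$ for all $t$. Now apply Lemma 2.4 with $k=0$. ∎

## Appendix B. Proof of Theorem 3.1

From now on, $W=2k+r-2$ is the total weight in $M_{r,k}$. We write $\mathcal P_K$ for the real homogeneous polynomials of degree $K$, so that $\dim\mathcal P_K=\binom{d+K-1}{K}\ge d^K/K!$.

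### B.1. Polynomials That Vanish at the Nodes

Given $K\ge1$ and nodes $x_1,\dots,x_n$, consider the symmetric $K$-tensors orthogonal to every $x_i^{\otimes K}$. They form a space of dimension $Q\ge\dim\mathcal P_K-n$. Let $P$ be the orthogonal projection onto it, and let $T_1,\dots,T_Q$ be an orthonormal basis.

The polynomials $p_s(x)=\langle T_s,x^{\otimes K}\rangle$ vanish at the nodes. Their top Hermite components show that $\mathbb Ep_s(Z)^2\ge K!$. For $0\le a\le K$ and unit vectors $v_1,\dots,v_a$,
$$
\sum_sp_s(x)\,D^ap_s(x)[v_1,\dots,v_a]=\frac{K!}{(K-a)!}\big\langle Px^{\otimes K},\,v_1\otimes\dots\otimes v_a\otimes x^{\otimes(K-a)}\big\rangle.\tag{B.1}
$$
Because $\|P\|\le1$, the right side comes from a multilinear form of norm at most $K!$, whatever $d$ and $Q$ are.

### B.2. The Lower Bound

Take $K=k+r$. For $\mathbf i\in\{1,\dots,d\}^r$, let $\partial_{\mathbf i}$ be the corresponding derivative of order $r$. Every $p\in\mathcal P_K$ satisfies
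$$
\sum_{\mathbf i}\mathbb E\big[\partial_{\mathbf i}(p\,\partial_{\mathbf i}p)(Z)\big]\ge\mathbb Ep(Z)^2.\tag{B.2}
$$
To see this, integrate by parts and use Euler's identity. For $r=1$, the left side is $K\,\mathbb Ep^2$. For $r=2$, it is
$$K(K-1)\mathbb Ep^2-\mathbb E[p\Delta p]=K(K-2)\mathbb Ep^2+\mathbb E|\nabla p|^2,$$
and $K\ge3$.

Define
$$u^{\mathbf i}=\sum_sp_s\nabla\partial_{\mathbf i}p_s .$$
This map is homogeneous of degree $W+1$ and vanishes at the nodes. By (B.1), its derivatives are bounded by $C$ on the unit ball. There is thus a constant $\tau=\tau(J)>0$ such that $G^{\mathbf i}=\mathrm{id}+\tau\zeta u^{\mathbf i}$ belongs to $\mathcal F$.

The only Taylor term of $\frac12|G^{\mathbf i}|^2$ with weight between $1$ and $W$ is
$$V_W=\tau\langle x,u^{\mathbf i}\rangle=\tau k\sum_sp_s\,\partial_{\mathbf i}p_s .$$
By (2.2), $M_{r,j}(G^{\mathbf i})=0$ for $1\le j<k$, and $M_{r,k}(G^{\mathbf i})=-\mathbb E\nabla^rV_W(Z)$. Summing (B.2) over $s$ shows that some $\mathbf i$ satisfies
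$$
\|M_{r,k}(G^{\mathbf i})\|\ge\tau Q/d^r.\tag{B.3}
$$

Now run a deterministic method on the identity map, and apply this construction to its nodes. The method receives the same answers from $G^{\mathbf i}$, so it returns the same output. If $n\le\frac12\dim\mathcal P_K$, then $Q\ge d^K/(2K!)$. By Lemma 2.4, its error on one of the two maps is at least
$$\frac12\Big(\frac{\tau}{2K!}(\sigma^2d)^k-C(\sigma^2d)^{k+1}\Big).$$
For small $\sigma^2d$, this proves part 1.

### B.3. The Upper Bound

The first round takes at most $Cd^{k+r}$ solves. It approximates every vertex of weight at most $k+r-2$. Since $2(k+r-1)>W$, each diagram has at most one heavier vertex.

Consider a diagram of $M_{r,j}$, with $j\le k$, that has such a vertex, of weight $w_0$. Assign weight $-1$ to the external vertices, so that every vertex has two more legs than its weight. Delete the heavy vertex. Regard each loop at that vertex as a separate component of weight $0$ that carries the identity matrix.

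Let component $\alpha$ have total weight $w_\alpha$, and let $\ell_\alpha\ge1$ of its legs be attached to the heavy vertex. A connected component with $m$ vertices has at least $m-1$ internal edges. Therefore
$$\ell_\alpha\le(w_\alpha+2m)-2(m-1)=w_\alpha+2 .$$
The loops satisfy this inequality too. We also have
$$\sum_\alpha\ell_\alpha=w_0+2,\qquad \sum_\alpha w_\alpha=(2j+r-2)-w_0-r .$$
It follows that
$$
2\sum_\alpha(\ell_\alpha-1)=\sum_\alpha\ell_\alpha+\sum_\alpha(\ell_\alpha-2)\le w_0+2+\sum_\alpha w_\alpha=2j .
$$

Fix the external indices, which can be done in $d^r$ ways. Component $\alpha$ is then a known tensor of order $\ell_\alpha$. Expanding all but its last index in coordinate vectors writes it as a sum of $d^{\ell_\alpha-1}$ product tensors.

The whole diagram thus needs at most $d^{r+\sum_\alpha(\ell_\alpha-1)}\le d^{k+r}$ directional derivatives of $\phi$. Each has order at most $2k+2$ and costs at most $2^{2k+2}$ solves by (2.4). All directions are known after the first round, and the number of diagrams depends only on $k$.

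Each diagram is multilinear in its vertices, and these are bounded uniformly on $\mathcal F$. The coefficients are therefore computed with error $\mathcal O_d(\epsilon)$. Taking $\epsilon$ small and applying Lemma 2.4 proves part 2.

The last assertion of the theorem combines part 1 with part 2 for $k-1$. For $k=1$, use Lemma 2.4 with $k=0$ in place of part 2. ∎

## Appendix C. Proof of Theorem 3.2

**Lower bound.** Use Section B.1 with $K=k+r-1$, and set
$$u=e_1\sum_sp_s^2\quad(r=1),\qquad u=\sum_sp_s\nabla p_s\quad(r=2).$$
In both cases $u$ has degree $W+1$ and vanishes at the nodes. By (B.1), $G=\mathrm{id}+\tau\zeta u$ belongs to $\mathcal F$.

We have $G^{-1}(x)=x-\tau u(x)+\mathcal O(|x|^{2W+1})$. The coefficients with $1\le j<k$ therefore vanish. In the two cases, respectively,
$$M^\eta_{1,k}=-\tau\,\mathbb Eu(Z),\qquad \operatorname{tr}M^\eta_{2,k}=-2\tau\,\mathbb E\langle Z,u(Z)\rangle=-2\tau K\sum_s\mathbb Ep_s^2 .$$
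Hence
$$
\|M^\eta_{r,k}\|\ge\tau Q/d^{r-1}.\tag{C.1}
$$
The comparison with the identity map in Section B.2 now proves part 1.

**Upper bound.** Let $F=G^{-1}$. For smooth $g$, the coefficient of $\sigma^{2j}$ in $\mathbb Eg(\sigma Z)$ is $\Delta^jg(0)/(2^jj!)$. It suffices to find $\Delta^jF(0)$ for $j\le k$ and, when $r=2$, $\Delta^j(FF^T)(0)$ for $j\le k+1$. These involve at most $Cd^{k+r-1}$ partial derivatives of order at most $2k+2$. By (2.4), each needs at most $C$ values of $F$ at points of size $\mathcal O(\epsilon)$.

To evaluate $F(x)$, iterate $z_{l+1}=z_l-G(z_l)+x$ from $z_0=x$. Both $F(x)$ and the iterates have norm at most $2|x|$, and $\|DG(z)-I\|\le|z|$. Thus
$$|z_l-F(x)|\le(2|x|)^l|x|.$$
With $2k+2$ solves, each value is accurate to $\mathcal O(\epsilon^{2k+3})$. Every difference quotient is then accurate to $\mathcal O_d(\epsilon)$, and Lemma 2.4 proves part 2. ∎

## Appendix D. Proof of Theorem 3.3

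### D.1. A Lemma for Adaptive Observations

Let $\mathcal U$ be a finite-dimensional Euclidean space of polynomial maps. For a set of nodes, let $\mathcal V\subseteq\mathcal U$ be the subspace of maps that vanish at all of them.

**Lemma D.1.** Let $\rho>0$, and let $f$ be a polynomial map of degree at most two from $\mathcal U$ to a finite-dimensional normed space. A deterministic procedure reads $u(x_1),\dots,u(x_n)$ adaptively and returns $\widehat f$. Suppose that, for every set of nodes it can produce and every $|u|\le\rho$,
$$\max_{\xi\in\mathcal V,\ |\xi|\le\rho}\|f(u+\xi)-f(u)\|\ge a .$$
Then a standard Gaussian $u\in\mathcal U$ satisfies
$$\mathbb E\big[\mathbf 1_{|u|\le2\rho}\,\|\widehat f-f(u)\|\big]\ge c'a,$$
where $c'>0$ depends only on $\rho$ and $\dim\mathcal U$.

*Proof.* Condition on the answers one at a time. Each answer is a linear function of $u$ determined by the previous answers. Given all of them, we therefore have $u=u^\perp+\xi$, where $u^\perp\in\mathcal V^\perp$ is known and $\xi$ is standard Gaussian on $\mathcal V$.

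The event $|u^\perp|\le\rho$ has probability at least $\mathbb P(|u|\le\rho)$. On this event, $|\xi|\le\rho$ implies $|u|\le2\rho$, and the density of $\xi$ is bounded below on that ball. On polynomials of degree at most two, the $L^1$ and supremum norms on the ball are equivalent. Finally, the supremum of $\|\widehat f-f(u^\perp+\xi)\|$ over the ball is at least $a/2$. ∎

We apply the lemma to families $G_u\in\mathcal F$, $|u|\le2\rho$, in which $u(x)$ determines $G_u(x)$. A method is extended arbitrarily to answers that do not come from $\mathcal F$. For a randomized method, we apply the lemma for each seed and average. The worst-case expected error is at least this average.

### D.2. The General Bounds

The upper bounds follow from Theorems 3.1 and 3.2.

For the lower bounds, take $\mathcal U=(\mathcal P_{W+1})^d$ and $G_u=\mathrm{id}+\zeta u$, with $\rho=\rho(d,J)$ small. Let $f(u)$ be $M_{r,k}(G_u)$ or $M^\eta_{r,k}(G_u)$. This function is linear in $u$, and the lower coefficients do not depend on $u$.

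If $n<\dim\mathcal P_K$, with the respective value of $K$, then $Q\ge1$ for every set of nodes. The maps constructed in Appendices B and C have norm at most $C_d$. Thus (B.3) or (C.1) verifies the hypothesis of Lemma D.1 with $a=c_d$. By Lemma 2.4, every method has error at least
$$c_d\sigma^{2k}-C(\sigma^2d)^{k+1},$$
which is not $o(\sigma^{2k})$.

### D.3. The Exact Counts

Let $G_j$ be the homogeneous Taylor term of $G$ of degree $j$. Then
$$G(\epsilon x)-\epsilon x=\epsilon^2G_2(x)+\epsilon^3G_3(x)+\mathcal O_d(\epsilon^4).$$

The nodes $\epsilon e_i$ and $\epsilon(e_i+e_j)$, $i<j$, determine $G_2$ up to $\mathcal O_d(\epsilon)$, and hence $M_{1,1}$. The nodes $\epsilon e_i$ alone determine $M^\eta_{1,1}=-\sum_iG_2(e_i)$ to the same accuracy. These counts match the general lower bounds.

A unisolvent set for $\mathcal P_2\oplus\mathcal P_3$, scaled by $\epsilon$, determines $G_2$ and $G_3$ up to $\mathcal O_d(\epsilon)$, and hence $M_{2,1}$. It remains to prove that no smaller number of solves suffices for the covariance.

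Take $\mathcal U=(\mathcal P_2\oplus\mathcal P_3)^d$ and $f(u)=M_{2,1}(\mathrm{id}+\zeta u)$. For $u=u_2+u_3$,
$$V_1=\langle x,u_2\rangle,\qquad V_2=\langle x,u_3\rangle+\tfrac12|u_2|^2 .$$
So $f(u)=L(u_3)+q(u_2)$, with $L$ linear and $q$ quadratic. For homogeneous $g$ of degree $m$, we have $\operatorname{Cov}(|Z|^2,g(Z))=m\,\mathbb Eg(Z)$. With (2.2), this gives
$$
\operatorname{tr}f(u)=-4\,\mathbb EV_2+3\,\mathbb EV_1^2-|\mathbb E[ZV_1]|^2.\tag{D.1}
$$

If $n<\dim\mathcal P_2+\dim\mathcal P_3$, some nonzero $p=p_2+p_3$ vanishes at the nodes. Then $pe\in\mathcal V$ for every $e\in\mathbb R^d$. We claim that $e\mapsto f(u+pe)$ is nonconstant for every $u$.

*Case $p_2\ne0$.* Write $p_2=x^THx$ with $H$ symmetric. The quadratic part in $e$ is $q(p_2e)$. We use
$$\mathbb Ep_2^2=(\operatorname{tr}H)^2+2\|H\|_F^2,\qquad \mathbb E[ZZ^Tp_2]=(\operatorname{tr}H)I+2H .$$
Formula (D.1) gives
$$
\sum_{i=1}^d\operatorname{tr}q(p_2e_i)=(d+12)\,\mathbb Ep_2^2-\|(\operatorname{tr}H)I+2H\|_F^2=8(\operatorname{tr}H)^2+(2d+20)\|H\|_F^2>0 .
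$$

*Case $p_2=0$.* Then $f(u+pe)-f(u)=L(p_3e)$. Each $\nabla\partial_{\mathbf i}p_3$ with $\mathbf i\in\{1,\dots,d\}^2$ is a constant vector. By (B.2) with $K=3$, one of these vectors $e$ satisfies $L(p_3e)\ne0$.

This proves the claim. The function
$$(u,p)\mapsto\max_{|pe|\le\rho}\|f(u+pe)-f(u)\|$$
is continuous and positive on the compact set $\{|u|\le\rho,\ |p|=1\}$. It is therefore bounded below by some $c_d>0$. Lemmas D.1 and 2.4 give error at least $c_d\sigma^2-C(\sigma^2d)^2$. ∎

## Appendix E. Proof of Theorem 3.4

### E.1. The Upper Bound

In one round, use (2.4) to approximate two families of derivatives at $0$:

- all partial derivatives of $G$ of order at most $\nu$;
- all partial derivatives of $\phi$ of order at most $2k+2$ that involve at most $\nu$ distinct coordinates.

This takes at most $Cd^\nu$ solves.

Consider a vertex of weight $w_0$ in a diagram of total weight at most $W$. If $w_0\le\nu-1$, the first family determines it.

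Otherwise $w_0\ge\nu$. The other internal vertices have at most $3(W-w_0)$ legs in total, because $w+2\le3w$ for $w\ge1$. So at most $3(W-w_0)+r$ legs of our vertex are not in loops. The two legs of a loop share an index. The number of distinct indices at the vertex is thus at most
$$\tfrac12\big(w_0+2+3(W-w_0)+r\big)=3k+2r-2-w_0\le\nu .$$
The second family contains every entry that is needed. Taking $\epsilon$ small and applying Lemma 2.4 gives error $\mathcal O_d(\sigma^{2k+2})$.

### E.2. The Lower Bound

Put $w=\lceil k/2\rceil-1$ and $b=k-2w\in\{1,2\}$. Then
$$\nu=3w+r+b,\qquad \nu+b-2=W-w,\qquad 2(W-w)>W .$$

**The family of maps.** For small $v\in\mathbb R^d$ and small $u\in\mathcal U=(\mathcal P_{\nu+b-1})^d$, define
$$H_v(x)=I+\zeta(x)\,(v^Tx)\,vv^T,\qquad G_{v,u}(x)=H_v(x)x+\zeta(x)H_v(x)^{-1}u(x).$$
These maps belong to $\mathcal F$. Near the origin,
$$
\tfrac12|G_{v,u}|^2=\tfrac12|x|^2+(v^Tx)^3+\tfrac12(v^Tv)(v^Tx)^4+\psi+\tfrac12|H_v^{-1}u|^2,\qquad\psi=x^Tu .
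$$
The term $\psi$ has weight $W-w$. The last term, and any product containing two copies of $\psi$, has weight greater than $W$. Therefore
$$f_{v,\sigma}(u):=\sigma^{-2k}\sum_{j\le k}\sigma^{2j}M_{r,j}(G_{v,u})=f_{v,\sigma}(0)+\Lambda_\sigma(v,u),$$
where $\Lambda_\sigma$ is linear in $u$ and polynomial in $v$.

Each unit of weight outside $\psi$ carries degree three in $v$. Hence $\Lambda_\sigma$ has degree at most $3w$ in $v$. Its homogeneous part $\Lambda(v,u)$ of degree $3w$ comes from $j=k$ alone and does not depend on $\sigma$.

**Nonvanishing.** Let $p\ne0$ be homogeneous of degree $\nu$ in $x_1,\dots,x_{d-1}$. We claim that $\Lambda(\cdot,pg)$ is not identically zero for some $g\in(\mathcal P_{b-1})^d$.

Suppose otherwise. Then $\Lambda(v,pg)=0$ also for complex $v$ and $g$. Choose $v'\in\mathbb R^{d-1}$ with $p(v')\ne0$, and take
$$v=\big(v',\sqrt{-1}\,|v'|\big),\qquad g=(v^Tx)^{b-1}v .$$
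Since $v^Tv=0$, the quartic term $\frac12(v^Tv)(v^Tx)^4$ vanishes. Moreover, $\chi=v^TZ$ satisfies $\mathbb E\chi^m=0$ for all $m\ge1$.

Contract the $r$ external indices of $\Lambda(v,pg)$ with $v$. By (2.2), the result is
$$\frac{(-1)^{w+1}}{w!}\,\kappa\big(\underbrace{\chi,\dots,\chi}_{r},\ \psi(Z),\ \underbrace{\chi^3,\dots,\chi^3}_{w}\big),\qquad\psi(Z)=p(Z)\chi^b .$$
In the moment formula for this cumulant, every partition with more than one block has a block without $\psi$. Such a block has expectation zero. The cumulant therefore equals
$$\mathbb E\big[\chi^{r+3w+b}p(Z)\big]=\mathbb E\big[\chi^\nu p(Z)\big]=\nu!\,p(v')\ne0 ,$$
where we integrated by parts $\nu$ times and used $v^Tv=0$. This contradiction proves the claim.

**Conclusion.** Fix a finite set $\mathcal S$ of small vectors $v$ that is unisolvent for polynomials of degree at most $3w$. On that polynomial space, the maximum over $\mathcal S$ is a norm, so it controls the homogeneous part of degree $3w$. Together with the claim and compactness of $\{|p|=1\}$, this gives a constant $a=c_d>0$ with the following property. For every unit $p$ as above and every $\sigma>0$, there are $g$ and $v\in\mathcal S$ such that
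$$|pg|\le\rho,\qquad\|\Lambda_\sigma(v,pg)\|\ge a .$$

Now let $n<\binom{d+\nu-2}{\nu}$, and fix the seed of a one-round method. Its nodes do not depend on the map. By a dimension count, some unit $p$ as above vanishes at all of them. Lemma D.1 then applies to $f_{v,\sigma}$ for at least one $v\in\mathcal S$.

Average over $v\in\mathcal S$ and over the seed, and apply Lemma 2.4. The error of the method is at least
$$c_d\sigma^{2k}-C(\sigma^2d)^{k+1},$$
which is not $o(\sigma^{2k})$. ∎

## References

[1] D. Z. Huang and J. Huang, *Unscented Kalman inversion: efficient Gaussian approximation to the posterior distribution*, arXiv:2103.00277.

[2] D. Z. Huang, T. Schneider and A. M. Stuart, *Iterated Kalman methodology for inverse problems*, arXiv:2102.01580.

[3] D. Z. Huang, J. Huang, S. Reich and A. M. Stuart, *Efficient derivative-free Bayesian inference for large-scale inverse problems*, arXiv:2204.04386.

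[4] J. M. Bardsley, A. Solonen, H. Haario and M. Laine, *Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems*, SIAM J. Sci. Comput. 36 (2014).

[5] L. Tierney and J. B. Kadane, *Accurate approximations for posterior moments and marginal densities*, J. Amer. Statist. Assoc. 81 (1986).

[6] R. Wong, *Asymptotic Approximations of Integrals*, SIAM, 2001.

[7] Anya Katsevich, *Tight bounds on the Laplace approximation accuracy in high dimensions*, arXiv:2305.17604.

[8] Anya Katsevich, *The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction*, arXiv:2306.07262.

[9] Alexander Katsevich and Anya Katsevich, *High-dimensional Laplace asymptotics up to the concentration threshold*, preprint, 2026.

[10] A. H. Stroud, *Quadrature methods for functions of more than one variable*, Ann. New York Acad. Sci. 86 (1960).

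[11] H. M. Möller, *Lower bounds for the number of nodes in cubature formulae*, in Numerische Integration, Birkhäuser, 1979.

[12] J. McNamee and F. Stenger, *Construction of fully symmetric numerical integration formulas*, Numer. Math. 10 (1967).

[13] J. Kokkala, A. Solin and S. Särkkä, *Sigma-point filtering and smoothing based parameter estimation in nonlinear dynamic systems*, arXiv:1504.06173.

[14] R. Ge, H. Lee and J. Lu, *Estimating normalizing constants for log-concave distributions: algorithms and lower bounds*, arXiv:1911.03043.

[15] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, arXiv:2304.02599.

[16] J. R. Park, U. Jang and Y. Chen, *Acceleration and its limits in Gaussian variational inference*, arXiv:2610.21020.

[17] J. Vybíral, *A variant of Schur's product theorem and its applications*, arXiv:1909.11726.

[18] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

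[19] G. Parisi and Y.-S. Wu, *Perturbation theory without gauge fixing*, Sci. Sinica 24 (1981).

[20] X. Gonze, *Perturbation expansion of variational principles at arbitrary order*, Phys. Rev. A 52 (1995).

[21] G. Peccati and M. S. Taqqu, *Wiener Chaos: Moments, Cumulants and Diagrams*, Springer, 2011.
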